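# Static replica symmetry breaking at the edge of the Nishimori conditions: epidemic inference after one time step on random graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica symmetry is expected in Bayesian inference when the prior and the likelihood are known, that is, under the Nishimori conditions. Braunstein, Budzynski, Mariani and Ricci-Tersenghi found a numerical instability suggesting that retrieving the seeds of a deterministic Susceptible-Infectious epidemic is an exception. We prove that this inference problem has a phase with static replica symmetry breaking, and we determine how near that phase comes to the Nishimori conditions. Our setting is a full snapshot after one time step, on Erdős–Rényi graphs of large constant mean degree $d$, with seed probability in a window near $(\ln d)/d$. In the broken phase the overlap has two separated peaks, and at least $d^c$ clusters keep a non-vanishing weight in the thermodynamic limit. For suitable seed probabilities and large enough $d$, this happens in three situations:

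1. in the posterior, when the seed probability is underestimated by an arbitrarily small fixed percentage;
2. with exact parameters, in the metastable part of the posterior left after deleting a small neighborhood of the true seeds;
3. under exact Nishimori conditions, for a non-local correlated prior that generates the same snapshots as independent seeds and has arbitrarily small relative entropy per seed.

With independent seeds, exact parameters and no deletion, the overlap has a single peak in this window, outside a narrow critical range that we do not analyze.

## I. Introduction

A high-dimensional posterior has static replica symmetry breaking (RSB) when a few well-separated clusters each carry a finite share of its mass. The overlap of two independent samples then fails to concentrate. It is commonly held that this cannot happen under the Nishimori conditions [1]. For product priors this has been proved in broad settings, after adding a small amount of side information [2, 3].

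Epidemic inference has been proposed as an exception. In the Susceptible-Infectious (SI) model, Belief Propagation can fail to converge even when it uses the true parameters [4, 5]. Braunstein, Budzynski, Mariani and Ricci-Tersenghi [6] studied deterministic spreading on random cubic graphs, observed at time 8. They found numerically that the replica symmetric solution is unstable on an interval of seed probabilities, and they suggested correlated disorder as the cause. They left open the nature of that phase and the existence of a discontinuous transition. Ref. [5] also reports signs of RSB when the parameters are wrong. More recently, Dell'Abate and Budzynski [7] used the cavity method to detect static RSB in a planted spin glass whose prior is already glassy. All these findings are numerical or rest on the cavity ansatz.

Here we prove that static RSB occurs in the seed-retrieval problem of [6], for observation time 1 on Erdős–Rényi graphs of large constant mean degree. We compute the condensation line in the plane of true and assumed seed probabilities, to a relative precision that vanishes as the degree grows. This line crosses the Nishimori line at the threshold for recovering the seeds. On one side of the crossing, a small underestimate of the seed probability makes the whole posterior glassy. On the other side, the glass exists at the true parameters as the metastable part of the posterior.

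A phase diagram of this shape is known from random energy and $p$-spin models with a ferromagnetic bias [8, 9]. Antenucci, Franz, Urbani and Zdeborová [10] predicted with replicas, for matrix estimation, that the metastable part of a Bayes-optimal posterior condenses at the recovery threshold. Our theorem establishes that scenario in a sparse problem.

Condensation in sparse constraint problems was predicted in [11] and first established, at exponential precision, in [12]. Proofs that individual clusters have weight of order one exist for $p$-spin models [13, 14] and for regular NAE-SAT [15]. We know of no earlier proof for an epidemic or group-testing posterior.

## II. Methods

### A. Epidemic inference on networks

*SI model and posterior.* Let $G=(V,E)$ be a graph on $N$ nodes. Each node belongs to the seed set $X$ independently with probability $\gamma$. The transmission probability is $\lambda=1$, and all nodes are observed at time $T_{\rm obs}=1$. The observation is thus $\mathcal O=I(X)$, where $I(A)$ consists of $A$ and all its neighbors.

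Call $Y\subseteq V$ a *solution* if $I(Y)=\mathcal O$. An observer who assumes seed probability $\gamma'$ uses the posterior
$$
P_{\gamma'}(Y|\mathcal O)\propto \rho^{|Y|}\,\mathbb I[I(Y)=\mathcal O],\qquad \rho=e^{-\ell}=\frac{\gamma'}{1-\gamma'} .\tag{1}
$$
The Nishimori conditions read $\gamma'=\gamma$. The overlap of two sets is $q(Y,Y')=|Y\cap Y'|/(\gamma N)$.

*Candidates.* Let $U=V\setminus\mathcal O$ be the set of healthy nodes. A seed is neither healthy nor adjacent to a healthy node. Every solution therefore lies in the set of *candidates* $C=V\setminus I(U)$. This reduction, and the use of moments to count the remaining solutions, are standard in group testing [16].

### B. Ensemble average

*Parameters.* Each pair of nodes is an edge independently with probability $d/N$. We let $N\to\infty$ at fixed $d,\gamma,\gamma'$. The abbreviation "w.h.p." and the symbol $o(1)$ refer to this limit. Sizes are measured in units of $n=-1/\ln(1-d/N)\simeq N/d$, by setting $\|A\|=|A|/n$. Then $\|X\|$ and $\|C\|$ converge in probability to
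$$
K=\gamma d,\qquad M=K+d(1-\gamma)(1-e^{-K})\,e^{-d(1-\gamma)e^{-K}} .\tag{2}
$$
A fraction $p=K/M$ of the candidates are seeds. Two unrelated sets of $\gamma N$ candidates also have overlap $p$.

We fix $\varepsilon\in(0,1/4]$ and work in the window
$$
\mathcal W_\varepsilon=\{\gamma\in[d^{-1},d^{-1/2}]:\ \varepsilon\le p\le 1-\varepsilon\},
$$
where $K=\ln d-\ln\ln d+O(1)$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\varepsilon$. So do the constants $c>0$, which may change from line to line. Estimates hold for $d$ large in terms of $\varepsilon$, and then for $N$ large.

*Far solutions.* A set $Y$ is *far* if $\|X\setminus Y\|\ge\sqrt K$, that is, if it misses at least a fraction of about $K^{-1/2}$ of the true seeds. We write
$$
\mu=P_{\gamma'}(\,\cdot\,|\,\mathcal O,\ Y\text{ is far}).
$$

*The condensation line.* Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. The expected number of far solutions with $\|Y\|=k$ is approximately $e^{ns(k)}$, where
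$$
s(k)=H(k)-\alpha(k),\qquad H(k)=M\,h(k/M),\qquad \alpha(k)=d\,e^{-k}.
$$
Let $k_*$ be the smallest zero of $s$, and put $p_*=k_*/M$ and $\alpha_*=\alpha(k_*)$. Define
$$
\gamma_*=e^{-s'(k_*)}=\frac{p_*}{1-p_*}\,e^{-\alpha_*}.\tag{3}
$$
This is a continuous function of $\gamma\in\mathcal W_\varepsilon$. Appendix A shows that
$$
\frac{\ln\gamma_*}{\ln\gamma}=\frac{h(p)}{p}+O(1/K).\tag{4}
$$
The function $h(p)/p$ is decreasing and equals 1 at $p_c=0.648\ldots$ The line $\gamma'=\gamma_*$ therefore crosses the Nishimori line near $p=p_c$.

*Strategy.* Counting shows that for $\gamma'$ below $\gamma_*$ the size of a far solution sticks at $k_*$. The mean marginal of a candidate is then about $p_*$.

Counting alone cannot detect clusters with weight of order one, so we also compute the marginal by a cavity step. If no cluster had appreciable weight, the odds that a typical candidate is a seed would be at most about $\rho e^{\alpha_*}$. By (3), this is less than $p_*/(1-p_*)$, a contradiction. This step plays the role of the identity between energy and overlap in $p$-spin models [13]. A second cavity step shows that one heavy cluster forces many others.

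## III. Results

### A. RSB phase transition

**Theorem 1.** *For each $\varepsilon\in(0,1/4]$ there are $c>0$ and $d_0$ such that the following holds whenever $d\ge d_0$, $\gamma\in\mathcal W_\varepsilon$ and $\gamma^{1/\varepsilon}\le\gamma'\le\gamma$.*

*(a) Suppose $\gamma'\le(1-\varepsilon)\gamma_*$. There are disjoint clusters $\mathcal S_1,\mathcal S_2,\dots$ of far solutions, with $\mu$-weights $w_1\ge w_2\ge\cdots$, which w.h.p. carry all but an exponentially small part of $\mu$. Their members satisfy $q(X,Y)=p+O(1/K)$ and*
$$
q(Y,Y')=\begin{cases}1+O(1/K)&\text{in the same cluster,}\\ p+O(1/K)&\text{in different clusters.}\end{cases}
$$
*Moreover, for $r=\lceil d^{\,c}\rceil$,*
$$
\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \mathbb P(w_r\le\eta)=0 .\tag{5}
$$

*(b) Suppose $\gamma'\ge(1+\varepsilon)\gamma_*$. Then w.h.p. two independent samples from $\mu$ have overlap $p+O(1/K)$.*

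*(c) If $\gamma_*\le(1-\varepsilon)\gamma$, then w.h.p. the far solutions carry all but an exponentially small part of the posterior (1). If $\gamma_*\ge(1+\varepsilon)\gamma$, then w.h.p. they carry an exponentially small part.*

We say that a measure has *static RSB* when it has the structure in (a). Its overlap distribution then has two separated peaks, of masses at least $w_1^2$ and $2w_1w_2$. By (5), both masses stay bounded away from zero in probability. The two peaks therefore coexist in a single typical instance, and are not produced by averaging over the disorder.

Part (b) shows that the boundary $\gamma_*$ is sharp. Part (c) identifies the crossing $\gamma_*=\gamma$ as the threshold for recovering all but a fraction $K^{-1/2}$ of the seeds. Appendix B proves everything except (5), which is proved in Appendix C.

### B. Distance from the Nishimori conditions

*Exact parameters.* Take $\gamma'=\gamma$. If $\gamma_*\le(1-\varepsilon)\gamma$, parts (b) and (c) give a single overlap peak near $p$. If $\gamma_*\ge(1+\varepsilon)\gamma$, posterior samples contain nearly all the seeds. They are also distributed as $X$, so they have $(1+o(1))\gamma N$ elements, and there is a single peak near 1.

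Outside the range $|\gamma_*/\gamma-1|<\varepsilon$, the Bayes-optimal posterior thus never has the structure in (a). Each of the following three changes produces it.

**Corollary 2 (deleting the planted state).** *Let $\varepsilon\le1/10$ and let $d$ be large. Suppose $\gamma\in\mathcal W_\varepsilon$, $p\ge p_c+\varepsilon$ and $\gamma'=\gamma$. Then the Bayes-optimal posterior conditioned on far solutions has static RSB.*

*Proof.* By (4), $\gamma_*/\gamma\ge d^{\,c}$. Apply Theorem 1(a). ∎

The conditioning uses the true seeds, so $\mu$ need not satisfy the Nishimori identities. It describes a metastable phase, in the following sense. Take any Markov chain that preserves the posterior and changes at most $n/K$ nodes per step, and start it from $\mu$. To leave its cluster, the chain must visit a far solution that lies in no cluster (Appendix B 4). At each time, this has probability at most $1-\sum_iw_i$. So w.h.p. the chain stays in its initial cluster for an exponentially long time.

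**Corollary 3 (a small error in the prior).** *For every $\kappa\in(0,1/2]$ and all large enough $d$, there is an interval of values of $\gamma$ on which the full posterior (1) has static RSB for every $\gamma'\in[\gamma^2,(1-\kappa)\gamma]$.*

*Proof.* Take $\varepsilon=\kappa/3$. The ratio $p$ is continuous in $\gamma$. It is near 1 at $\gamma=d^{-1}$ and near 0 at $\gamma=d^{-1/2}$. Hence on some interval it passes from $3/4$ to $1/2$ while staying between these values. By (4), $\gamma_*/\gamma$ passes there from above 1 to below $1/2$. So $1-2\varepsilon\le\gamma_*/\gamma\le1-\varepsilon$ on a subinterval. On it $(1-\kappa)\gamma\le(1-\varepsilon)\gamma_*$, and parts (a) and (c) apply. ∎

The mismatch can be absorbed into the prior. The reweighting below is the inference analogue of Nishimori's construction of correlated disorder [17].

**Corollary 4 (weakly correlated seeds).** *Take $\kappa,d,\gamma$ as in Corollary 3, and let $P_\gamma$ be the law of independent seeds. There is a prior $Q$ on seed sets, depending on $G$, such that:*

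1. *the snapshot has exactly the same law under $Q$ as under $P_\gamma$;*
2. *the relative entropy satisfies $D(Q\|P_\gamma)\le8\kappa^2\gamma N$;*
3. *the Bayes-optimal posterior for $Q$ has static RSB.*

In item 3 we assert the clusters, their mutual overlaps and (5). The seed set drawn from $Q$ is now itself a posterior sample, so its overlap with another sample also has two peaks.

*Proof.* Put $\gamma'=(1-\kappa)\gamma$ and
$$
Q(Y)=P_\gamma\big(\mathcal O=I(Y)\big)\,P_{\gamma'}\big(Y\,|\,I(Y)\big).
$$
Then item 1 holds, and the posterior for $Q$ is $P_{\gamma'}(\cdot|\mathcal O)$. Item 3 follows from Corollary 3.

Let $\theta=\ln[\gamma(1-\gamma')/(\gamma'(1-\gamma))]\le2\kappa$ and $b=\gamma N-\mathbb E_Q|Y|$. The relative entropy $D=D(Q\|P_\gamma)$ is the average over $\mathcal O$ of the relative entropy between the two posteriors. Adding the reverse relative entropy gives $D\le\theta b$. The variational formula for relative entropy gives
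$$
D\ \ge\ 2\theta b-\ln\mathbb E_{P_\gamma}e^{2\theta(\gamma N-|X|)}\ \ge\ 2D-2\theta^2\gamma N .
$$
Hence $D\le2\theta^2\gamma N$, which is item 2. ∎

## IV. Discussion and Perspectives

The seed-retrieval problem of [6] has a static RSB phase, at least for one time step and large degree. The second overlap peak lies at a finite distance from the first, as in the discontinuous scenario that [6] left open. For large degree the phase comes within any prescribed percentage of the Nishimori line, and it continues across the line as a metastable phase.

Corollary 4 bears on the role of correlations. It gives two Bayes-optimal problems that no snapshot can tell apart, one with a single overlap peak and one with static RSB. Replica symmetry under the Nishimori conditions is therefore not robust to changes of the prior that have small relative entropy per seed. The prior $Q$ is non-local, and we do not know whether a local prior can do the same.

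Our results do not decide the meaning of the instability at degree 3 and time 8. They resolve the peaks of $\mu$ only to precision $O(1/\ln d)$, so they do not exclude finer structure inside a peak. By analogy with the random energy model, we expect the weights $w_i$ to be approximately Poisson–Dirichlet with parameter $\ln\gamma_*/\ln\gamma'$. We have not proved this.

## Appendix A: The ensemble conditioned on the candidates

### 1. Parameters

Write $a=\alpha(K)$. In $\mathcal W_\varepsilon$ we have $M-K=\Theta(K)$, so (2) gives $(1-\gamma)a=\ln(1/\gamma)+O(1)$. Thus $a=\Theta(\ln d)$ and $K=\ln(d/a)=\ln d-\ln\ln d+O(1)$. It follows that
$$
a=K+O(1),\qquad \ln(1/\gamma)=K+O(1),\qquad M-K=de^{-a}\big(1+O(K^2/d)\big).
$$
The assumptions on $\gamma'$ then give $K/2\le\ell=O(K)$.

On $(0,M)$ we have
$$
s'(k)=\ln\frac{M-k}{k}+\alpha(k),\qquad s''(k)\le-\frac4M .
$$
For $k=K+O(1)$, the quantities $H$, $\alpha$, $s'$ and $-s''$ are all $\Theta(K)$, and $H'=O(1)$. For a large constant $A$ we have $s(K-A)<0<s(K+A)$. By concavity, $k_*=K+O(1)$.

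Consequently $s'(k_*)=H(k_*)+O(1)=Mh(p)+O(1)$, which proves (4). Since $s'(K)=\ln(1/\gamma)+O(K^2/d)$, we also obtain
$$
\ln(\gamma_*/\gamma)=\Theta(K)\,(k_*-K)+O(K^2/d).\tag{A1}
$$

### 2. Conditional independence

Given $X$, each other node is healthy independently with probability $e^{-\|X\|}$. Given also $U$, each infected non-seed is a candidate independently with probability $e^{-\|U\|}$. This proves (2). The remaining set $R=V\setminus(U\cup C)$ has limiting size $\|R\|=d-\Theta(K)$.

From now on we condition on $(X,U,C)$. By Skorokhod's representation and Fatou's lemma, it suffices to treat a deterministic sequence of triples with these limiting sizes.

The conditioning imposes three requirements, which concern disjoint sets of edges:

- no edge joins $U$ to $C$;
- every node of $R$ has a neighbor in $U$;
- every node of $R\cup(C\setminus X)$ has a neighbor in $X$.

For $v\in R$, let $\Gamma_v$ be its set of neighbors in $C$. The sets $\Gamma_v$ are therefore i.i.d. Each is a random subset of $C$ of density $d/N$, conditioned to meet $X$. They are independent of the induced graph $G[C]$, which is an Erdős–Rényi graph conditioned on an increasing event.

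A set $Y\subseteq C$ is a solution exactly when it meets every $\Gamma_v$ and *dominates* $G[C]$. The latter means that every node of $C\setminus Y$ has a neighbor in $Y$. For $A\subseteq C$,
$$
u(A):=\mathbb P(\Gamma_v\cap A=\emptyset)=e^{-\|A\|}\,\frac{1-e^{-\|X\setminus A\|}}{1-e^{-\|X\|}} .\tag{A2}
$$
Set $\delta=K^{-100}$. Then
$$
\|R\|u(A)\le\alpha(\|A\|)\ \text{ for all }A,\qquad \|R\|u(A)\ge(1-\delta^2)\,\alpha(\|A\|)\ \text{ for far }A.\tag{A3}
$$

### 3. Elementary bounds

There are $e^{n(H(k)+o(1))}$ subsets $Y\subseteq C$ with $\|Y\|=k$. Fix $A\subseteq C$. By Hoeffding's inequality for sampling without replacement, the proportion of these sets with $\big|\|A\cap Y\|-k\|A\|/\|C\|\big|\ge1/2$ is at most
$$
2e^{-n/(4M)}.\tag{A4}
$$

At most $e^{n(\omega(z)+o(1))}$ subsets of $C$ have $\|Y\|\le z$, where $\omega(z)=z\ln(eM/z)$. The function $\omega$ is increasing and subadditive on $[0,M]$. For any fixed $b>0$ and large $d$,
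$$
\omega(z)\le bKz+\delta\quad(z\le M),\qquad \omega(z)\le bK\min(z,1)+\delta\quad(z\le2\sqrt K).\tag{A5}
$$
Indeed, $\omega(z)\le\delta$ for $z\le\delta^2$, and $\omega(z)=O(z\ln K)$ otherwise.

**Lemma 5.** *W.h.p., for every $Y\subseteq C$ with $\|Y\|\ge K/2$, at most $|C|/\sqrt K$ nodes of $C$ have fewer than two neighbors in $Y$.*

*Proof.* Otherwise some set $B$ of $b=\lceil|C|/\sqrt K\rceil$ nodes sends at most $b$ edges to $Y\setminus B$. Without the conditioning, this number of edges is binomial with mean at least $bK/4$. It is at most $b$ with probability at most $e^{-bK/32}$. The event is decreasing, so by Harris's inequality the bound survives the conditioning. A union bound over at most $4^{|C|}$ pairs $(B,Y)$ finishes the proof. ∎

## Appendix B: Counting solutions

Let $\hat k$ maximize $s(k)-\ell k$ on $[k_*,M]$, and let $\Phi$ be the maximum. Write $\hat s=s(\hat k)$, $\hat\alpha=\alpha(\hat k)$ and $\hat p=\hat k/M$.

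Since $s'(K+1)<\ell$, we have $\hat k=K+O(1)$. Since $s$ increases on $[k_*,\hat k]$, we have $\hat s\ge0$. Let $Z$ be the sum of $\rho^{|Y|}$ over far solutions.

Two sets are *close* if $\|Y\triangle Y'\|\le1/K$. They are *distant* if $\big|\|Y\cap Y'\|-\hat k\hat p\big|\le1$.

We sort sets and pairs by their sizes and intersection sizes, which gives polynomially many classes. By Markov's inequality, w.h.p. no class has more than $e^{\delta n}$ times its expected number of solutions.

### 1. Pairs

Let $0\le\zeta\le K^{-10}$. Consider ordered pairs of far sets whose sizes are within $\zeta+o(1)$ of $\hat k$, and put $D=\|Y\triangle Y'\|$. Both sets meet a given $\Gamma_v$ with probability $1-u(Y)-u(Y')+u(Y\cup Y')$. By (A3), both meet every $\Gamma_v$ with probability at most
$$
\exp n\big[-\hat\alpha\,(2-e^{-D/2})+O(K\zeta+\delta)\big].
$$
We count the choices of $Y'$ using (A5) when $D\le\sqrt K$, and using (A4) when the pair is not distant. The expected number of pairs in a class that meet every $\Gamma_v$ is then at most $\exp n[\psi+O(K\zeta+\delta)]$, where
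$$
\psi=\begin{cases}\hat s-cK\min(D,1),& D\le\sqrt K,\\ 2\hat s,& D>\sqrt K,\text{ distant},\\ 2\hat s-1/(4M),& D>\sqrt K,\text{ not distant.}\end{cases}\tag{B1}
$$

### 2. Lower bound on the partition function

**Lemma 6.** *W.h.p. $Z\ge\exp n[\Phi-O(K^{-22})]$.*

*Proof.* We combine a weak second-moment bound with concentration, following Frieze [18].

Let $\mathcal Y$ consist of the sets $Y\subseteq C$ that have $\lfloor\hat kn\rfloor$ elements, satisfy $\|X\setminus Y\|\ge2\sqrt K$, and leave at most $\delta n$ nodes of $C$ undominated. For fixed $Y$ and without the conditioning, the number of undominated nodes is binomial with mean $O(K^2/d)\,n$. By the Chernoff and Harris inequalities, it exceeds $\delta n$ with probability $o(1)$. Together with (A4) and Markov's inequality, this shows that w.h.p. $\mathcal Y$ contains at least half of the sets of that size. Fix such a graph $G[C]$.

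Let $\xi(Y)$ count the $v\in R$ with $\Gamma_v\cap Y=\emptyset$. Let $\mathcal N$ count the $Y\in\mathcal Y$ with $\xi(Y)=0$. By (A3), (B1) and $\hat s\ge0$,
$$
\mathbb E\mathcal N\ge e^{n(\hat s-O(\delta))},\qquad \mathbb E\mathcal N^2\le e^{n(2\hat s+O(\delta))}.
$$
Put $\beta=K^{25}$ and $F=\ln\sum_{Y\in\mathcal Y}e^{-\beta\xi(Y)}$. Since $e^F\ge\mathcal N$, the Paley–Zygmund inequality gives
$$
\mathbb P\big(F\ge n(\hat s-O(\delta))\big)\ge e^{-O(\delta)n}.\tag{B2}
$$

For each $v\in R$, write $F=F_{-v}+A_v$, where $F_{-v}$ omits the contribution of $v$ to $\xi$. With $\langle\cdot\rangle_{-v}$ the corresponding Gibbs average,
$$
A_v=\ln\big\langle e^{-\beta\,\mathbb I[\Gamma_v\cap Y=\emptyset]}\big\rangle_{-v}\in[-\beta,0].
$$
Jensen's inequality gives $|A_v|\le\beta\langle\mathbb I[\Gamma_v\cap Y=\emptyset]\rangle_{-v}$. So, given all the other neighborhoods, $\mathbb EA_v^2\le\beta^2\max_{Y\in\mathcal Y}u(Y)$.

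Now reveal the $\Gamma_v$ one at a time. The increments of the Doob martingale of $F$ are bounded by $\beta$, and their conditional variances sum to at most $\sigma^2=O(K^{51})\,n$. Freedman's inequality [19] states that for such a martingale
$$
\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2\beta t/3}\Big).
$$
At $t=K^{-22}n$ this is at most $2e^{-cK^{-95}n}$, which is smaller than the bound in (B2). Hence w.h.p. $F\ge n(\hat s-3K^{-22})$.

Sets with $\xi(Y)>K^{-23}n$ contribute at most $2^{|C|}e^{-K^2n}\le e^F/2$ to the sum defining $F$. So at least $e^F/2$ members of $\mathcal Y$ have $\xi(Y)\le K^{-23}n$.

Repair each of them by adding, for every infected node that it fails to reach, a true seed that reaches that node. This adds at most $2K^{-23}n$ nodes and produces a far solution. Each solution arises at most $e^{n(\omega(2K^{-23})+o(1))}\le e^{nK^{-22}}$ times. The repair multiplies the weight by at least $e^{-O(K^{-22})n}$. The lemma follows. ∎

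### 3. Typical solutions

By (A3), w.h.p. the number of far solutions of each size $k$ is at most
$$
\exp n\big[H(k)-(1-\delta^2)\alpha(k)+2\delta\big].
$$
This is less than 1 when $\alpha(k)\ge K^2$. Otherwise it is at most $e^{n(s(k)+3\delta)}$. By concavity of $s$, far solutions therefore exist only for $k\ge k_*-O(\delta)$. For these sizes, $s''\le-4/M$ gives
$$
s(k)-\ell k\le\Phi-\frac{2(k-\hat k)^2}{M}+O(K\delta).\tag{B3}
$$
In particular, with Lemma 6, w.h.p.
$$
Z=\exp n[\Phi+O(K^{-22})].\tag{B4}
$$

Let $\mathcal T$ be the family of *typical* solutions, defined by
$$
\big|\|Y\|-\hat k\big|\le K^{-10},\qquad \big|\|X\cap Y\|-K\hat p\big|\le1 .
$$
They are far, since $\|X\setminus Y\|=\Theta(K)$. By (B3) and (A4), the other far solutions have total weight at most $\exp n[\Phi-cK^{-21}]$. So w.h.p. $1-\mu(\mathcal T)$ is exponentially small.

### 4. Clusters, and proof of Theorem 1(b)

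Suppose first that $\gamma'\le(1-\varepsilon)\gamma_*$. Then
$$
\rho\le\gamma_*/(1+\varepsilon).\tag{B5}
$$
Thus $\ell>s'(k_*)$, so $\hat k=k_*$ and $\hat s=0$. Apply (B1) with $\zeta=K^{-10}$. It shows that w.h.p. any two typical solutions are either close or distant.

Distant typical solutions satisfy $\|Y\triangle Y'\|=\Theta(K)$. Two typical solutions at distance at most $2/K$ must therefore be close, so closeness is an equivalence relation on $\mathcal T$. Its classes are the clusters $\mathcal S_i$. The overlap estimates in Theorem 1(a) follow from the definitions, since $\hat k=K+O(1)$.

Suppose instead that $\gamma'\ge(1+\varepsilon)\gamma_*$. Then $s'(\hat k)=\ell\le s'(k_*)-\ln(1+\varepsilon)$. Hence $\hat k-k_*\ge c/K$, and $\hat s\ge\ell(\hat k-k_*)\ge c$. By (B1), the pairs of typical solutions that are not distant have total weight at most $\exp n[2\Phi-c/K]$. By (B4) this is exponentially smaller than $Z^2$, which proves (b).

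### 5. Proof of Theorem 1(c)

Let $Y$ be a set that is not far. Put $\Delta=\|X\setminus Y\|<\sqrt K$ and $t=\|Y\|-\|X\|\ge-\Delta$, and let $t_+=\max(t,0)$.

Since $\|X\triangle Y\|=2\Delta+t$, at most $\exp n[\omega(2\Delta)+\omega(t_+)+o(1)]$ sets have given values of $\Delta$ and $t$. By (A2), each has $\|R\|u(Y)\ge(K/2)\,e^{-t}(1-e^{-\Delta})$.

We use the inequality
$$
2e^{-t}(1-e^{-\Delta})+t\ \ge\ \tfrac12\,(1-e^{-\Delta}+t_+).
$$
For $t\le0$ it holds because $e^{-t}(1-e^{-\Delta})$ is at least both $|t|$ and $1-e^{-\Delta}$. For $t\ge0$ it follows from $e^{-t}+t\ge1$.

Give each solution the weight $e^{-(K/4)(|Y|-|X|)}$. The expected total weight of a class is at most
$$
\exp n\Big[\omega(2\Delta)+\omega(t_+)-\frac K8\,(1-e^{-\Delta}+t_+)+o(1)\Big]\le e^{3\delta n},
$$
by (A5). So w.h.p. these weights sum to at most $e^{4\delta n}$ over all solutions that are not far.

Now apply $\sum_i x_i^{\,b}\le(\sum_ix_i)^b$ with $b=4\ell/K$, which satisfies $1\le b=O(1)$. The set $X$ itself gives a matching lower bound. Hence
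$$
\sum_{\text{solutions not far}}\rho^{|Y|}=\exp n[-\ell K+O(\delta)].\tag{B6}
$$

If $\gamma_*\le(1-\varepsilon)\gamma$, then (A1) gives $k_*\le K-c/K$, so $\Phi\ge-\ell k_*\ge-\ell K+c$. If $\gamma_*\ge(1+\varepsilon)\gamma$, then $\rho<\gamma_*$ and $\hat k=k_*\ge K+c/K$, so $\Phi\le-\ell K-c$. Comparing (B4) with (B6) proves (c).

## Appendix C: Cavity proof that many clusters have finite weight

Assume $\gamma'\le(1-\varepsilon)\gamma_*$, so that $\hat k=k_*$. Throughout this appendix $y$ ranges over $C\setminus X$, and $\operatorname{Av}_y$ denotes the uniform average.

Let $J_y=\{v\in R:y\in\Gamma_v\}$. Call $y$ *normal* if $\big||J_y|-d\big|\le d^{2/3}$. The sizes $|J_y|$ are independent binomial variables with mean $d-O(K)$. So w.h.p. all but a fraction $1/K$ of the nodes $y$ are normal.

Let $\mathcal G$ be the event that this holds, together with Lemma 5 and the conclusions of Appendices B 3 and B 4. Then $\mathbb P(\mathcal G)\to1$. Off $\mathcal G$ we set all $w_i=0$. Define
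$$
f_r(\eta)=\limsup_{N\to\infty}\mathbb P(w_r\le\eta).
$$
Every typical solution $Y$ satisfies
$$
\operatorname{Av}_y\mathbb I[y\in Y]=\frac{k_*-Kp_*+O(1)}{M-K}=p_*+O(1/K).\tag{C1}
$$

### 1. The cavity measure

Let $\mathcal F_y$ be the $\sigma$-field generated by $G[C]$, $J_y$ and $(\Gamma_v)_{v\notin J_y}$. Since $y\notin X$, the event $y\in\Gamma_v$ is independent of $\Gamma_v\setminus\{y\}$. So, given $\mathcal F_y$, the sets $\Gamma_v\setminus\{y\}$ with $v\in J_y$ are independent and keep their original law.

Put
$$
m_y=\mu(y\in Y),\qquad \nu_y=\mu(\,\cdot\,|\,y\in Y),\qquad \mathcal B_y=\{Y:\ Y\setminus\{y\}\text{ meets }\Gamma_v\text{ for all }v\in J_y\}.
$$
A set containing $y$ automatically meets $\Gamma_v$ for every $v\in J_y$. Hence $\nu_y$ is $\mathcal F_y$-measurable.

Let $\mathcal G_y\supseteq\mathcal G$ be the event that far solutions containing $y$ exist, and that any two typical ones among them are close or distant. This event belongs to $\mathcal F_y$. On it, the typical solutions containing $y$ split into $\mathcal F_y$-measurable *cavity clusters*, with $\nu_y$-weights $w_1^y\ge w_2^y\ge\cdots$. On $\mathcal G$, the cavity clusters are the nonempty families $\mathcal S_i^y=\{Y\in\mathcal S_i:y\in Y\}$.

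Adding $y$ to a far solution that lacks it gives a far solution in $\mathcal B_y$, with $\rho$ times the weight. Thus $m_y\ge\gamma'$. If the original solution lies in $\mathcal S_i$, so does the new one, unless the new one is atypical. Therefore, on $\mathcal G$,
$$
\mu(\mathcal S_i^y\cap\mathcal B_y)\ge\rho\,\mu(\mathcal S_i\setminus\mathcal S_i^y)-o(1).\tag{C2}
$$
It follows that $\gamma'w_i-o(1)\le\mu(\mathcal S_i^y)\le w_i$, uniformly in $i$ and $y$. So for every $r$,
$$
\gamma'w_r-o(1)\le w_r^y\le w_r/\gamma'.\tag{C3}
$$
With $\Lambda=2/\gamma'^2$, we obtain for each fixed $\eta>0$
$$
\operatorname{Av}_y\mathbb P\big(\mathcal G_y,\ w_r^y\le\eta/\gamma'\big)\le\mathbb P(w_r\le\Lambda\eta)+o(1).\tag{C4}
$$

**Lemma 7.** *Condition on $\mathcal F_y$. Suppose that $\mathcal G_y$ holds and that $y$ is normal.*

*(i) Let $\mathcal D$ be an $\mathcal F_y$-measurable family of typical solutions containing $y$. If $w_1^y\le e^{-K^2}$, then with probability $1-O(K^{-7})$,*
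$$
\nu_y(\mathcal D\cap\mathcal B_y)\ge e^{-\alpha_*}\big(\nu_y(\mathcal D)-1/K\big).\tag{C5}
$$

*(ii) For each cavity cluster $\mathcal S$, the probability that $\nu_y(\mathcal B_y|\mathcal S)>\rho/K$ is at most $2e^{-\alpha_*/10}$.*

*Proof.* (i) For typical $Y$, (A2) gives $|J_y|\,u(Y\setminus\{y\})=\alpha_*+O(K^{-9})$. So $Y\in\mathcal B_y$ with probability $e^{-\alpha_*}(1+O(K^{-9}))$.

For a distant pair, $|J_y|\,u\big((Y\cup Y')\setminus\{y\}\big)\le e^{-cK}$. So both sets lie in $\mathcal B_y$ with probability $e^{-2\alpha_*}(1+O(K^{-9}))$. Close pairs have total $\nu_y\otimes\nu_y$-mass at most $w_1^y$.

Hence $e^{\alpha_*}\nu_y(\mathcal D\cap\mathcal B_y)$ has mean $\nu_y(\mathcal D)+O(K^{-9})$. Its variance is at most $O(K^{-9})+e^{2\alpha_*}w_1^y=O(K^{-9})$. Chebyshev's inequality gives (C5).

(ii) Fix $Y_0\in\mathcal S$, and let $J'$ be the set of $v\in J_y$ for which $\Gamma_v$ misses $Y_0\setminus\{y\}$. The size $|J'|$ is binomial with mean $\alpha_*+O(K^{-9})$. So $|J'|\ge\alpha_*/2$ except with probability at most $e^{-\alpha_*/10}$.

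Condition on such a set $J'$, and take $Y\in\mathcal S$. Since $Y$ is close to $Y_0$, each $\Gamma_v$ with $v\in J'$ independently meets $Y\setminus\{y\}$ with probability
$$
1-\frac{u\big((Y\cup Y_0)\setminus\{y\}\big)}{u(Y_0\setminus\{y\})}\le\frac2K .
$$
The conditional mean of $\nu_y(\mathcal B_y|\mathcal S)$ is thus at most $(2/K)^{\alpha_*/2}\le e^{-cK\ln K}$. Since $\rho\ge e^{-O(K)}$, Markov's inequality completes the proof. ∎

### 2. The largest cluster

Let $\mathcal D_y$ consist of the typical solutions $Y\ni y$ for which $Y\setminus\{y\}$ still dominates $G[C]$. This family is $\mathcal F_y$-measurable.

If a typical solution $Y\ni y$ is not in $\mathcal D_y$, then some node of $C$ is dominated by $y$ alone. That node has fewer than two neighbors in $Y$, and different $y$ give different nodes. By Lemma 5 and (C1), on $\mathcal G$,
$$
\operatorname{Av}_y\mu(\mathcal D_y)\ge p_*-O(K^{-1/2}),\qquad \operatorname{Av}_y m_y=p_*+O(1/K).
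$$

Removing $y$ from a member of $\mathcal D_y\cap\mathcal B_y$ leaves a far solution. Hence
$$
1-m_y\ge\rho^{-1}m_y\,\nu_y(\mathcal D_y\cap\mathcal B_y).
$$
Call $y$ *bad* if it is normal and (C5) fails for $\mathcal D=\mathcal D_y$. If $y$ is normal and not bad, then (3) and (B5) give
$$
1-m_y\ge(1+\varepsilon)\,\frac{1-p_*}{p_*}\,\big(\mu(\mathcal D_y)-1/K\big).
$$
Let $b$ be the fraction of bad nodes. Averaging over $y$ yields
$$
1-p_*+O(1/K)\ge(1+\varepsilon)\,\frac{1-p_*}{p_*}\,\big(p_*-b-O(K^{-1/2})\big).
$$
Therefore $b\ge\varepsilon^2/2$ everywhere on $\mathcal G$.

Now fix $\eta\le\gamma'e^{-K^2}$. By (C3), Lemma 7(i) and (C4),
$$
\begin{aligned}
\frac{\varepsilon^2}{2}\,\mathbb P(\mathcal G,\ w_1\le\eta)&\le\operatorname{Av}_y\mathbb P\big(\mathcal G_y,\ w_1^y\le\eta/\gamma',\ y\text{ bad}\big)\\
&\le O(K^{-7})\,\mathbb P(w_1\le\Lambda\eta)+o(1).
\end{aligned}
$$
For large $d$ this gives $f_1(\eta)\le f_1(\Lambda\eta)/2$. The function $f_1$ is monotone, so letting $\eta\to0$ shows that $f_1(0^+)=0$.

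### 3. The next clusters

Let $r=\lceil e^{\alpha_*/20}\rceil$. Since $\alpha_*=\Theta(\ln d)$, we have $r\ge d^{\,c}$. Fix $\eta>0$ and consider the event
$$
\mathcal E=\mathcal G\cap\{w_1>2\eta/\gamma',\ w_r\le\eta\}.
$$

On $\mathcal E$, (C1) gives $\operatorname{Av}_y\mu(y\notin Y|\mathcal S_1)\ge\varepsilon/2$. So at least a fraction $\varepsilon/5$ of the nodes $y$ are normal and satisfy $\mu(y\notin Y|\mathcal S_1)\ge\varepsilon/4$. For each of these nodes, (C2) gives
$$
\nu_y(\mathcal B_y|\mathcal S_1^y)\ge\rho\varepsilon/4-o(1)>\rho/K .
$$
Moreover $\mu(\mathcal S_1^y)\ge2\eta-o(1)>w_r$. So $\mathcal S_1^y$ is one of the $r$ heaviest cavity clusters. By (C3), we also have $w_r^y\le\eta/\gamma'$.

Apply Lemma 7(ii) to each of the $r$ heaviest cavity clusters, breaking ties in an $\mathcal F_y$-measurable way. Together with (C4), this gives
$$
\frac\varepsilon5\,\mathbb P(\mathcal E)\le2r\,e^{-\alpha_*/10}\,\mathbb P(w_r\le\Lambda\eta)+o(1).
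$$
For large $d$ we conclude that
$$
f_r(\eta)\le f_1(2\eta/\gamma')+\tfrac12 f_r(\Lambda\eta).
$$
Letting $\eta\to0$ and using $f_1(0^+)=0$ gives $f_r(0^+)=0$. This is (5), and the proof of Theorem 1 is complete. ∎
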